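# Short Proofs for the Attacker-Detector Sensor Placement Game in Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the equilibrium theorems of Pirani, Nekouei, Sandberg and Johansson for a zero-sum sensor placement game. An attacker and a detector each choose $f$ followers of an unweighted leader-follower network, and the payoff is the $L_2$ gain from the attacked nodes to the monitored ones. The proofs apply the grounded Laplacian to indicator vectors and need no formula for the entries of its inverse on undirected trees. For $f=1$, the indicator of all followers shows that a pure Nash equilibrium exists exactly when the leader has one neighbor. This holds on every connected undirected graph, not only on trees. The indicator of a subtree gives the remaining theorems, for undirected trees and trees directed away from the leader: the reduced search for a Stackelberg equilibrium, the directed Nash criterion for $f=1$, and the comparison of the two topologies. The results on platoons, with the zero-frequency payoff, follow in a few lines.

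## I. Introduction

### A. Motivation

An intrusion into a networked control system can be detected only through its effect on the monitored nodes. That effect depends on where the sensors are and on where the intruder acts, so sensor placement is naturally a game. For leader-follower consensus dynamics, Pirani et al. [1] determined when this game has a Nash equilibrium on a tree with one attack and one sensor. They also reduced the search for a Stackelberg equilibrium when there are several of each.

Their analysis begins by computing every entry of the inverse grounded Laplacian. The equilibria depend on much less: one mixture of the columns of this matrix is constant, and on a tree the columns are monotone along each branch. Both facts can be read directly from the dynamics.

### B. Related Work

The game and the tree theorems considered here are due to [1]. Its journal version [2] adds the impact on a target node to the payoff, and [3] uses an output-to-output gain. Those variants are not treated here. A survey of the area is given in [4].

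In [1], the entry formula for undirected trees is obtained from the matrix-tree theorem and its two-component extension, and the directed formula is deduced from it. The undirected formula is the classical description of bottleneck matrices [5]. The shortest derivation we know factors the Laplacian through the reduced incidence matrix, inverts that matrix as a path matrix, and multiplies out the product [6], [7]. We take this derivation, followed by the game arguments of [1], as the benchmark for simplicity.

Our tools are also classical. Lemma 2 below is Kirchhoff's current law across a cut. The proof of Theorem 1 uses an equalizing strategy, as in the theory of matrix games [8]. In potential theory this strategy is the equilibrium measure, whose connection with the minimax theorem is studied in [9]. We have not seen it applied to the present game.

### C. Contributions

The main results of [1] are its Theorems 2–6. We prove all of them, in the same order, as Theorems 1–5.

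- **Nash equilibria for $f=1$.** On undirected trees, the entry formula and the case analysis over its blocks are replaced by one evaluation of a positive definite quadratic form. The argument does not use the tree structure, so it settles all connected undirected graphs.
- **Stackelberg equilibria on trees.** Exactly one edge leaves a subtree. This observation gives the difference between the payoff columns of a node and its parent, with no determinant, factorization or matrix product. The same observation gives the directed Nash criterion and the comparison of directed and undirected trees.

**Remark 1.** The two savings differ in size. Theorem 1 has a different proof and a wider scope than its counterpart in [1]. Theorems 2–5 keep the dominance arguments of [1], and the saving lies in the matrix analysis that precedes them. No result of [1] is assumed.

### D. Notation and Definitions

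Graphs are finite, simple and unweighted. The leader is $\ell$, and $F$ is the set of the $n\ge1$ followers. The set $\mathcal N_i$ consists of the neighbors of $i$, or its in-neighbors in a directed graph.

Vectors are indexed by $F$. We write $\mathbf 1_S$ for the indicator of $S\subseteq F$, $\mathbf 1=\mathbf 1_F$ and $\mathbf e_i=\mathbf 1_{\{i\}}$, and we set $\mathbf e_\ell=0$. Inequalities and absolute values of matrices are entrywise. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix.

Trees are rooted at $\ell$. The parent of a follower $i$ is $p(i)$, and $T_i$ consists of $i$ and its descendants. A *directed tree* has all edges pointing away from $\ell$, which is Assumption 1 of [1].

### E. Organization of the Paper

Section II defines the game. Sections III and IV treat undirected and directed networks, Section V treats platoons, and Section VI concludes.

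## II. Problem Definition

Let the network be a connected undirected graph or a directed tree, and fix $1\le f\le n$. The attacker chooses a set $A$ of $f$ followers, and the detector chooses a set $D$ of $f$ followers. The leader's reference signal does not affect the gain, so we set it to zero. The dynamics are

$$\dot x=-L_gx+\sum_{j\in A}w_j\mathbf e_j,\qquad y=(x_i)_{i\in D},$$

where the grounded Laplacian $L_g$ is defined by

$$(L_gx)_i=\sum_{k\in\mathcal N_i}(x_i-x_k),\qquad x_\ell=0. \tag{1}$$

In the undirected case, $L_g$ is symmetric and $x^TL_gx=\sum_{\{i,k\}\text{ edge}}(x_i-x_k)^2$. Connectivity and $x_\ell=0$ make this form positive definite. On a directed tree, $L_g$ is triangular with unit diagonal when parents are listed before children. In both cases $M=L_g^{-1}$ exists.

The matrix $M$ is nonnegative, and the $L_2$ gain from $w$ to $y$ is

$$J(D,A)=\|M[D,A]\|, \tag{2}$$

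where $M[D,A]$ is the submatrix with rows $D$ and columns $A$. These standard facts about positive systems [10] are proved in the Appendix.

> **Attacker-Detector Game.** The detector maximizes $J$ and the attacker minimizes it. A pair $(D^*,A^*)$ is a (pure) *Nash equilibrium* (NE) if
> $$J(D,A^*)\le J(D^*,A^*)\le J(D^*,A)\quad\text{for all }D,A.$$
> It is a *Stackelberg equilibrium* if $D^*$ maximizes $\min_AJ(D,A)$ and $A^*$ minimizes $J(D^*,A)$. The *Stackelberg value* is $\max_D\min_AJ(D,A)$.

For $f=1$, the detector picks a row $i$, the attacker picks a column $j$, and the payoff is $M_{ij}$. For larger $f$ we need one property of the norm.

**Lemma 1.** If $|X|\le Y$, then $\|X\|\le\|Y\|$.

*Proof.* For every vector $z$, we have $\|Xz\|\le\|Y|z|\,\|\le\|Y\|\,\|z\|$. ∎

## III. Equilibrium Analysis: Undirected Networks

**Lemma 2.** On a connected undirected graph,

$$M\mathbf 1_{\mathcal N_\ell}=\mathbf 1. \tag{3}$$

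If the graph is a tree, then for every follower $i$,

$$M\mathbf e_i=M\mathbf e_{p(i)}+\mathbf 1_{T_i}. \tag{4}$$

*Proof.* Put $x=\mathbf 1_S$ in (1). Only the edges $\{i,k\}$ with $i\in S$ and $k\notin S$ contribute, and each contributes $\mathbf e_i-\mathbf e_k$. The edges leaving $F$ are those at the leader, so $L_g\mathbf 1=\mathbf 1_{\mathcal N_\ell}$. The only edge leaving $T_i$ is $\{i,p(i)\}$, so $L_g\mathbf 1_{T_i}=\mathbf e_i-\mathbf e_{p(i)}$. Multiply both identities by $M$. ∎

### A. Nash Equilibria: $f=1$

In a tree, the leader is a cut vertex exactly when it has at least two neighbors. The next theorem therefore contains [1, Theorem 2].

**Theorem 1.** Let the graph be connected and undirected, and let $f=1$. A NE exists if and only if the leader has exactly one neighbor. In that case every NE has value 1.

*Proof.* Let $d=|\mathcal N_\ell|$, and let $q=\mathbf 1_{\mathcal N_\ell}/d$ be the uniform distribution on the leader's neighbors. By (3), $Mq=\mathbf 1/d$.

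If $\mathcal N_\ell=\{r\}$, then column $r$ of $M$ is all ones. By symmetry so is row $r$, and hence $(r,r)$ is a NE.

Conversely, let $(i,j)$ be any NE. The entry $M_{ij}$ is largest in its column and smallest in its row, so

$$M_{jj}\le M_{ij}\le(Mq)_i=1/d.$$

Consequently

$$(\mathbf e_j-q)^TM(\mathbf e_j-q)=M_{jj}-\frac2d+\frac1d\le0.$$

Since $M$ is positive definite, $q=\mathbf e_j$. Thus $d=1$ and $M_{ij}=(Mq)_i=1$. ∎

**Remark 2.** The identities $Mq=\mathbf 1/d$ and $q^TM=\mathbf 1^T/d$ also show that $(q,q)$ is an equilibrium in mixed strategies, with expected payoff $1/d$, on every connected undirected graph.

### B. Stackelberg Equilibria: $f\ge1$

A NE can fail to exist for any $f$.

**Example 1.** Take a star centered at the leader, with $n\ge2f$. Then $M=I$, so the payoff is 1 if $D$ meets $A$ and 0 otherwise. In the first case the attacker can move away from $D$, and in the second the detector can copy $A$. There is no NE.

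Now let the graph be a tree. Let $P_1,\dots,P_m$ be the sets of followers on the paths from the leader to the $m$ childless followers. As in [1], let $\mathcal S_{f,m}$ be the number of integer solutions of

$$f_1+\dots+f_m=f,\qquad 0\le f_k\le|P_k|.$$

The paths may overlap, and a player cannot select a node twice. Following the proof of [1, Theorem 3], we assign each follower to the first path that contains it:

$$Q_k=P_k\setminus(P_1\cup\dots\cup P_{k-1}).$$

The *profile* of a set $X$ of $f$ followers is $(|X\cap Q_1|,\dots,|X\cap Q_m|)$. Since the sets $Q_k\subseteq P_k$ partition $F$, there are at most $\mathcal S_{f,m}$ profiles. For a profile $s=(f_1,\dots,f_m)$, define two placements:

- $D_s$ takes, from each $Q_k$, the $f_k$ nodes farthest from the leader.
- $A_s$ takes, from each $Q_k$, the $f_k$ nodes nearest to the leader.

> **Algorithm 1** (from [1]).
> 1. For each profile $s$, compute $g(s)=\min_tJ(D_s,A_t)$, where $t$ ranges over the profiles.
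> 2. Choose $s^*$ maximizing $g$, and $t^*$ attaining the minimum in $g(s^*)$.
> 3. Return $(D_{s^*},A_{t^*})$.

**Theorem 2** ([1, Theorem 3]). On an undirected tree, for every $1\le f\le n$, Algorithm 1 returns a Stackelberg equilibrium using at most $\mathcal S_{f,m}^2$ payoff evaluations.

*Proof.* By (4), the columns of $M$ do not decrease as one moves away from the leader. By symmetry, neither do the rows.

Let $X$ have profile $s$. Within each $Q_k$, pair the nodes of $X$ with those of $A_s$ in order of distance from the leader. Each node of $X$ is paired with itself or an ancestor, whose column is no larger. When $X$ is paired with $D_s$ in the same way, each node is paired with itself or a descendant, whose row is no smaller. Reordering rows or columns preserves the norm, so Lemma 1 gives

$$J(D,A_s)\le J(D,X),\qquad J(X,A)\le J(D_s,A)\qquad\text{for all }D,A. \tag{5}$$

By the first inequality, every $D$ has a best response of the form $A_t$. In particular, $g(s)=\min_AJ(D_s,A)$ and $A_{t^*}$ is a best response to $D_{s^*}$. By the second inequality,

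$$\min_AJ(X,A)\le g(s)\le g(s^*)$$

for every $X$, so $D_{s^*}$ is optimal. The algorithm evaluates one payoff for each pair of profiles. ∎

As in [1], the cost counts norms of $f\times f$ matrices and excludes the preparation of $M$ and the paths. Since $\mathcal S_{f,m}\le\binom{f+m-1}{f}$, this count is bounded independently of $n$ when $f$ and $m$ are fixed.

## IV. Equilibrium Analysis: Directed Trees

**Lemma 3.** On a directed tree, for every follower $i$,

$$M\mathbf e_i=\mathbf 1_{T_i}. \tag{6}$$

*Proof.* Here (1) reads $(L_gx)_k=x_k-x_{p(k)}$. For $x=\mathbf 1_{T_i}$, this equals 1 at $k=i$ and 0 elsewhere. Hence $L_g\mathbf 1_{T_i}=\mathbf e_i$. ∎

### A. Nash Equilibria: $f=1$

**Theorem 3** ([1, Theorem 4]). On a directed tree with $f=1$, a NE exists if and only if the tree is a directed path starting at the leader.

*Proof.* By (6), the largest entry of every column is 1. So a NE exists exactly when some row $i$ is all ones. This says that $i\in T_j$ for every follower $j$, that is, all followers lie on the path from $\ell$ to $i$. ∎

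### B. Stackelberg Equilibria: $f\ge1$

On a directed tree, keep the definition of $D_s$ and set $A_s=D_s$. Both players now use the far ends of the sets $Q_k$.

**Theorem 4** ([1, Theorem 5]). On a directed tree, for every $1\le f\le n$, Algorithm 1 with these placements returns a Stackelberg equilibrium using at most $\mathcal S_{f,m}^2$ payoff evaluations.

*Proof.* A subtree that contains a node also contains its descendants, so by (6) the rows of $M$ do not decrease as one moves away from the leader. The subtrees themselves shrink in that direction, so the columns do not increase. Pairing a set $X$ of profile $s$ with $D_s=A_s$ therefore gives both inequalities in (5). The rest of the proof of Theorem 2 uses only (5). ∎

**Theorem 5** ([1, Theorem 6]). Let $J_d$ be the Stackelberg value on a directed tree, and let $J_u$ be the value for the same $f$ on the underlying undirected tree. Then $J_d\le J_u$.

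*Proof.* Write $M_d$ and $M_u$ for the two inverses. By (4) and (6),

$$M_u\mathbf e_i=M_u\mathbf e_{p(i)}+M_d\mathbf e_i\ge M_d\mathbf e_i\ge0.$$

By Lemma 1, every pair $(D,A)$ has an undirected payoff at least as large as its directed payoff. Take the minimum over $A$ and then the maximum over $D$. ∎

## V. Application to Vehicle Platoons

A platoon is modeled in [1] by a path graph with the zero-frequency payoff $J(D,A)/k_p$, where $k_p>0$ is the position gain. We adopt this payoff. The constant factor does not affect equilibria or comparisons of values.

**Proposition 1** ([1, Propositions 1 and 2]). On a path with the leader at one end, a NE exists for every $1\le f\le n$. The detector takes the $f$ followers farthest from the leader. The attacker takes the $f$ nearest followers if the path is undirected, and the $f$ farthest if it is directed.

*Proof.* Since $m=1$, all sets of $f$ followers have the same profile $s$. Then (5) gives $J(D,A_s)\le J(D_s,A_s)\le J(D_s,A)$ for all $D$ and $A$. ∎

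Moving the leader to the interior of a platoon produces another rooted tree with the same number of followers. The next statement therefore contains [1, Theorem 7].

**Theorem 6.** Fix $1\le f\le n$. Among undirected trees with $n$ followers, the path with the leader at one end maximizes the Stackelberg value. The same holds among directed trees.

*Proof.* Number the leader 0 and the followers $1,\dots,n$, so that $p(i)<i$.

In the undirected case, (4) and induction give $M_{ki}\le i$, and symmetry gives $M_{ki}\le\min(k,i)$. On the path, $T_i=\{i,\dots,n\}$, so (4) gives $M_{ki}=\min(k,i)$.

In the directed case, (6) shows that $M$ is lower triangular with entries 0 and 1. On the path, every entry on or below the diagonal is 1.

In both cases the path has the entrywise largest matrix, and Lemma 1 finishes the proof. ∎

## VI. Conclusion

The equilibrium theorems of [1] follow from applying the grounded Laplacian to two kinds of indicator vectors. The indicator of all followers yields an equalizing strategy, which decides the game with $f=1$ on every connected undirected graph. The indicator of a subtree orders the rows and columns of the payoff matrix, which yields the remaining results on trees and platoons. The case $f>1$ on graphs with cycles is not addressed here.

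## Appendix: Proof of the Payoff Formula (2)

By Section II, all eigenvalues of $L_g$ are positive, so $e^{-L_gt}$ decays exponentially. For large $c$ we have $cI-L_g\ge0$, and hence

$$e^{-L_gt}=e^{-ct}e^{(cI-L_g)t}\ge0\qquad(t\ge0).$$

For every real $\omega$, it follows that

$$\left|(\mathrm i\omega I+L_g)^{-1}\right|=\left|\int_0^\infty e^{-\mathrm i\omega t}e^{-L_gt}\,dt\right|\le\int_0^\infty e^{-L_gt}\,dt=M.$$

In particular, $M\ge0$. The $L_2$ gain of a stable linear system is the supremum over $\omega$ of the norm of its transfer matrix, which here is $(\mathrm i\omega I+L_g)^{-1}[D,A]$. By Lemma 1, this norm is at most $\|M[D,A]\|$, and equality holds at $\omega=0$. ∎
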